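# Nearly Instance-Optimal Boosting Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal boosting variational inference (UBVI), due to Campbell and Li, is stated to reach squared Hellinger error $O(1/N)$ with $N$ components. We show that this rate cannot hold for every target. For a general component family, the correct guarantee is an excess error of order $k/N$ over the best $k$-component approximation, and no method that treats the family as a black box can improve on it. Our main result overcomes this barrier for Gaussian components. In any fixed dimension, a modified boosting algorithm comes within a factor $1+o(1)$ and an additive $\epsilon$ of the best approximation by $k$ spherical Gaussians. It uses $k\operatorname{polylog}(kR/\epsilon)$ components instead of $O(k/\epsilon)$, where $R$ bounds the means, scales and inverse scales of the competitor. The guarantee holds for every target density, all weights are nonnegative, and the normalization constant is not needed. Under mild integrability conditions, the algorithm attains each target's own best polynomial approximation rate up to logarithmic factors. On the Cauchy and banana distributions its error is at most $\exp(-N^{c})$.

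## 1 Introduction

Variational inference replaces an intractable posterior by a member of a tractable family, so its accuracy is limited by that family. Boosting methods [2, 3] lift this limit by enlarging a mixture step by step. Their value depends on how quickly the error falls as the mixture grows. Frank–Wolfe analyses give the rate $O(1/N)$ in KL divergence under curvature conditions [4, 5]. Campbell and Li [1] avoid those conditions by working with square roots of densities. Their main theorem asserts an $O(1/N)$ rate in squared Hellinger distance for all targets and all component families.

A single rate is the wrong description in two ways. Some targets cannot be approximated that quickly by any $N$-component mixture, so the theorem needs a correction. Other targets, including the Cauchy and banana examples of [1], admit Gaussian approximations that converge faster than every power of $N$. For these a $1/N$ bound is far from the best possible. The natural goal is therefore to match, for each target, the best approximation of comparable size.

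In this paper we reach that goal, up to logarithmic factors, for spherical Gaussian components in fixed dimension. Our algorithm, *multiscale boosting variational inference* (MBVI), keeps the objective and the weight update of UBVI. It changes the greedy step: it searches for residual of either sign, and it adds a small multiscale group of components around the location it finds. We first determine what is possible for general families, then prove the guarantee for MBVI, and finally derive rates for individual targets.

## 2 Background: Hellinger boosting and its limits

Let $p$ be a density with respect to $\mu$, let $f=\sqrt p$, and let $\mathcal H$ be a family of nonnegative unit vectors in $L^2(\mu)$, not all orthogonal to $f$. Unmarked norms are $L^2$ norms. As in [1], an approximation with $k$ *components* is a density $q=g^2/\|g\|^2$, where $g\neq0$ is a nonnegative combination of at most $k$ members of $\mathcal H$. The squared Hellinger distance is $D_H^2(p,q)=1-\langle f,\sqrt q\rangle$. We work with the equivalent quantity

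$$
J(q)=1-\langle f,\sqrt q\rangle^2=\min_{c\ge0}\|f-c\sqrt q\|^2,\qquad D_H^2(p,q)\le J(q)\le 2D_H^2(p,q),
$$

and write $J_k^\star$ for its infimum over $k$-component approximations.

UBVI starts from $\bar g_0=0$ and selects

$$
g_{n+1}\in\arg\max_{h\in\mathcal H}\frac{\langle f-\langle f,\bar g_n\rangle\bar g_n,\,h\rangle}{\sqrt{1-\langle h,\bar g_n\rangle^2}}.\tag{1}
$$

It then takes $\bar g_{n+1}$ to be the normalized projection of $f$ onto $\operatorname{cone}\{g_1,\dots,g_{n+1}\}$. The main theorem of [1] bounds $D_H^2(\hat p,\bar g_N^2)$ by at most $\tau^2/((1-\delta)^2(N-1))$. Here $\hat p$ is the best approximation in the closure of the family, $1-\delta$ is the relative accuracy achieved in (1), and $\tau$ is a constant that is always finite. This statement is too strong.

**Proposition 1.** *There are $p$ and $\mathcal H$ with $\hat p=p$ such that, for all $N$, every $N$-component approximation satisfies $D_H^2(p,q)\ge 1/(2\sqrt{N+1})$.*

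The gap is in the descent lemma of [1]. Its proof takes the least favourable approximation error to point against the target, whereas that error can point against the current residual.

The standard analysis of greedy methods [6, 7, 8] gives a valid replacement. Below, $\sqrt{\hat p}$ is the normalized projection of $f$ onto the closed cone generated by $\mathcal H$.

**Proposition 2.** *Suppose (1) is solved exactly. For every unit vector $g=\sum_{i\le k}\lambda_ih_i$ with $\lambda_i\ge0$, $h_i\in\mathcal H$ and $V=\sum_i\lambda_i$,*

$$
\langle f,\bar g_N\rangle^2\ge\frac{N+3}{N+4V^2-1}\,\langle f,g\rangle^2 .
$$

*Consequently $D_H(\hat p,\bar g_N^2)\to0$, and $J(\bar g_N^2)\le J_k^\star+4k/N$ for every $k$.*

The term $k/N$ cannot be improved without using the structure of $\mathcal H$. Call a deterministic algorithm *black-box* if it learns about $\mathcal H$ only through finitely many exact or approximate maximizations over $h\in\mathcal H$. Each objective may be any function of finitely many inner products $\langle\phi,h\rangle$ with $\phi\in L^2(\mu)$. UBVI is such an algorithm.

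**Proposition 3.** *Let $k\ge2$. For every black-box algorithm that always returns an $N$-component approximation $q$, there are $p$, $\mathcal H$ and valid answers to its maximizations for which $J_k^\star=0$ and $J(q)\ge(k-1)/(N+k-1)$.*

## 3 Multiscale boosting variational inference (MBVI)

### 3.1 Algorithm and convergence guarantee

From now on $\mu$ is Lebesgue measure on $\mathbb R^d$. Let $\varphi_{m,s}$ be the density of $\mathcal N(m,s^2I)$. We call $s$ its *width* and set $h_{m,s}=\varphi_{m,s}/\|\varphi_{m,s}\|$. These $h_{m,s}$ are exactly the square roots of spherical Gaussian densities, and they form our family $\mathcal H$.

The algorithm has an integer precision parameter $L$ and maintains a finite set $S\subset\mathbb R^d$ of *seeds*. Define

$$
\ell_S(x)=e^{-3L}+\operatorname{dist}(x,S),\qquad \kappa_j=L^{-4}e^{-j/L^2}\quad(0\le j\le L^2),
$$

and the following sets of means and widths:

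$$
\begin{aligned}
\Lambda&=\{(m,s):L^3\log s\in\mathbb Z,\ m\in sL^{-3}\mathbb Z^d\},\\
\mathcal R(S,\kappa)&=\{(m,s):\kappa\,\ell_S(m)\le s\le e^L\},\\
\mathcal P(S)&=\{(m,s):|m|\le2e^L,\ e^{-2L}\le s\le L^{-7}\ell_S(m)\}.
\end{aligned}
$$

The set $\Lambda$ is a fixed lattice. The region $\mathcal R$ allows narrow components only near seeds. The *probes* $\mathcal P$ are much narrower than any component currently allowed at their location. Weights are optimized over the finitely generated cone

$$
\mathcal K(S,j)=\operatorname{cone}\{\varphi_{m,s}:(m,s)\in\Lambda\cap\mathcal R(S,\kappa_j)\},
$$

which grows with both $S$ and $j$.

> **Algorithm 1: MBVI$(p,L,T)$**
>
> 1. Set $f\propto\sqrt p$ and $S=\{0\}$.
> 2. For $j=0,\dots,L^2-1$, repeat the following $T$ times.
>    - *Weights.* Let $v$ be the projection of $f$ onto $\mathcal K(S,j)$.
>    - *Component optimization.* If $\mathcal P(S)\ne\emptyset$, find $(m,s)\in\mathcal P(S)$ that maximizes $|\langle f-v,h_{m,s}\rangle|$ up to a factor $1-\delta$, and add $m$ to $S$.
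> 3. Let $v$ be the projection of $f$ onto $\mathcal K(S,L^2)$, and return $q=v^2/\|v\|^2$.

Each projection is the nonnegative least squares problem already used by UBVI. The target enters only through inner products $\langle f,h\rangle$. Rescaling $f$ changes neither the seeds nor $q$, so the normalization of $p$ is not needed.

Call $\varphi_{m,s}$ *admissible* if $|m|\le e^L$ and $e^{-L}\le s\le e^L$. Let $J^\star_{k,L}$ be the least value of $J$ over approximations with $k$ admissible components.

**Theorem 4.** *For every $d\ge1$ and $\delta\in[0,1)$ there is $L_0$ with the following property. Let $p$ be any density on $\mathbb R^d$ and let $L\ge L_0$. Then MBVI$(p,L,T)$ performs at most $TL^2$ component optimizations and returns an approximation $q$ with at most $TL^{7d+7}$ components. Simultaneously for all $k\le e^L$ with $kL^{16d+3}\le T$,*

$$
J(q)\le\max\left\{\Big(1+\frac3L\Big)J^\star_{k,L},\ e^{-L}\right\}.
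$$

For example, suppose the competitor's means, widths and inverse widths are bounded by $R\geq1$. Take $L=\max\{L_0,\lceil\log(kR/\epsilon)\rceil\}$. Then MBVI matches that competitor, up to the factor $1+3/L$ and an additive $\epsilon$, with

$$
N\le k\,L^{23d+10}
$$

components. Proposition 2 requires $N$ of order $k/\epsilon$.

The two guarantees can be combined in any family that contains the spherical Gaussians, such as the diagonal Gaussians used in [1]. It suffices to include the components selected by UBVI in the last projection.

The proof, in Appendix A.2, has three main steps.

1. Lemma 9 shows that a probe with correlation $\gamma$ of either sign reduces the squared error by a constant multiple of $\gamma^2$.
2. Lemma 10 shows that, away from the competitor's unresolved components, the current approximation can be replaced by the competitor at the cost of increasing $j$ by one.
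3. Lemma 11 shows that the remaining discrepancy is detected by a probe. The loss is $k\operatorname{poly}(L)$, however many components are already in use.

Earlier fast rates for greedy methods rest on hypotheses that are unavailable here. Entropy bounds [9, 10] use signed weights and compactness, whereas even the admissible Gaussians include $e^{\Omega(L)}$ nearly orthogonal functions. Linear rates have been proved given a positive cone width [7] or a nondegenerate dual solution [11]. The comparison with best $k$-term approximation in [12] requires restricted isometry, which fails for neighbouring Gaussians.

The closest results concern learning mixtures in total variation. Bhaskara et al. [13] reach error $\epsilon$ with $O(k/\epsilon^3)$ axis-aligned Gaussians. In one dimension, Liu, Li and Moitra [14] use $\tilde O(k)$ Gaussians to reach error $\tilde O(\epsilon)$ when the best $k$-mixture has error $\epsilon$. Theorem 4 gives a nearly linear component count in every fixed dimension, with a leading constant tending to one, for a boosting algorithm under the Hellinger objective.

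Several of our tools have precedents. Localization by Gaussian multipliers appears in [14]. The pairing of a local lower bound with a localized upper bound follows the analysis of adaptive finite elements [15]. Lattice discretization of Gaussians is classical [16]. For the existence of fast Gaussian approximations, see [17, 18].

### 3.2 Greedy refinement across scales

This section explains the design choices; the proofs do not depend on it.

Suppose the target has a narrow hole where the approximation $v$ is large. The residual is then negative, and (1) does not reward a component placed in the hole. The correct response is to subtract a narrow Gaussian from $v$. This is compatible with nonnegative weights, because a wide Gaussian is a mixture of narrower ones. The narrowest of these are needed only near the hole, and the widths may grow in proportion to the distance from it. One seed supplies all the required components.

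The second difficulty is that narrow components create fine structure in the residual. A direct estimate of the greedy gain would therefore deteriorate with the size of the current mixture. To avoid this, we compare $v$ with a competitor $g$ through the decomposition

$$
g-v=\chi\,(g-v)+(1-\chi)(g-v),
$$

where $\chi$ is nearly zero around the components of $g$ that are too narrow for the current cone. The second term lives in at most $k$ balls, on each of which $v$ is smooth. The first term corresponds to the move from $v$ to $\chi g+(1-\chi)v$. This move makes components only slightly narrower, and the slow decrease of $\kappa_j$ leaves room for it.

## 4 Convergence rates for individual targets

The parameters can be chosen without knowing $p$. Given a budget $N$, run MBVI for each power of two $L\ge L_0$ for which $T=\lfloor N/L^{7d+7}\rfloor$ is positive. Let $q_N$ be the output of the run with the largest $\|v\|$. This is the run with the smallest $J$. The procedure uses at most $N$ component optimizations in total, and $q_N$ has at most $N$ components. Theorem 4 applies to $q_N$ for every such $L$ and every $k\le e^L$ with $kL^{23d+10}\le N$.

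First, MBVI inherits any polynomial rate that the target allows.

**Proposition 5.** *For every density $p$, $D_H(p,q_N)\to0$. Suppose also that $\int p^{1+a}<\infty$ and $\int|x|^ap<\infty$ for some $a>0$. Then for every $\beta>0$,*

$$
J_k^\star=O(k^{-\beta})\quad\Longrightarrow\quad D_H^2(p,q_N)=O\big(N^{-\beta}(\log N)^{(23d+10)\beta}\big).
$$

Since $J(q_N)\ge J_N^\star$, no method using this family has a better polynomial exponent on any such target.

Second, MBVI also competes with ordinary mixtures, in which densities rather than their square roots are added.

**Proposition 6.** *Let $L$ be a power of two that is sufficiently large in terms of $d$ and $\delta$. Let $k\le e^{L/2}$ and $N\ge kL^{30d+12}$. For every $p$, and every mixture density $q^\star=\sum_{i\le k}w_i\varphi_{m_i,s_i}$ with $|m_i|\le e^{L/4}$ and $|\log s_i|\le L/4$,*

$$
J(q_N)\le(1+3/L)\,J(q^\star)+e^{-L}.
$$

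Finally, analytic targets are approximated faster than every power of $N$, even when their tails are heavy.

**Proposition 7.** *Suppose that $p$ is a multivariate Student $t$ density, or that $p\propto e^{-U}$ for a polynomial $U$ and $\int e^{|x|^a}p<\infty$ for some $a>0$. Then there is $c>0$ such that $D_H^2(p,q_N)\le\exp(-N^c)$ for all large $N$.*

The first case includes the Cauchy distribution, and the second includes the banana distribution.

## 5 Conclusion

For arbitrary component families, Hellinger boosting pays an excess error of order $k/N$ against the best $k$ components, and black-box methods cannot avoid this. For spherical Gaussians, MBVI matches the best $k$ components with only a polylogarithmic increase in size.

The result concerns a modified algorithm, and we do not claim it for UBVI itself. As in [1], it assumes exact inner products and approximately global component optimization. Our exponents are unoptimized and grow linearly with $d$, so the theorem describes fixed dimension and is not a practical tuning rule. Competing with arbitrarily anisotropic Gaussians remains open.

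## References

[1] T. Campbell and X. Li. Universal boosting variational inference. *NeurIPS*, 2019.

[2] F. Guo, X. Wang, K. Fan, T. Broderick and D. Dunson. Boosting variational inference. arXiv:1611.05559, 2016.

[3] A. Miller, N. Foti and R. Adams. Variational boosting: iteratively refining posterior approximations. *ICML*, 2017.

[4] F. Locatello, R. Khanna, J. Ghosh and G. Rätsch. Boosting variational inference: an optimization perspective. *AISTATS*, 2018.

[5] G. Dresdner, S. Shekhar, F. Pedregosa, F. Locatello and G. Rätsch. Boosting variational inference with locally adaptive step-sizes. *IJCAI*, 2021.

[6] A. Barron, A. Cohen, W. Dahmen and R. DeVore. Approximation and learning by greedy algorithms. *Annals of Statistics*, 2008.

[7] F. Locatello, M. Tschannen, G. Rätsch and M. Jaggi. Greedy algorithms for cone constrained optimization with convergence guarantees. *NeurIPS*, 2017.

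[8] T. Campbell and T. Broderick. Bayesian coreset construction via greedy iterative geodesic ascent. *ICML*, 2018.

[9] J. Siegel and J. Xu. Optimal convergence rates for the orthogonal greedy algorithm. *IEEE Transactions on Information Theory*, 2022.

[10] Y. Li and J. Siegel. Entropy-based convergence rates of greedy algorithms. *Mathematical Models and Methods in Applied Sciences*, 2024.

[11] A. Flinth, F. de Gournay and P. Weiss. On the linear convergence rates of exchange and continuous methods for total variation minimization. *Mathematical Programming*, 2021.

[12] A. Cohen, W. Dahmen and R. DeVore. Orthogonal matching pursuit under the restricted isometry property. *Constructive Approximation*, 2017.

[13] A. Bhaskara, A. T. Suresh and M. Zadimoghaddam. Sparse solutions to nonnegative linear systems and applications. *AISTATS*, 2015.

[14] A. Liu, J. Li and A. Moitra. Robust model selection and nearly-proper learning for GMMs. *NeurIPS*, 2022.

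[15] R. Stevenson. Optimality of a standard adaptive finite element method. *Foundations of Computational Mathematics*, 2007.

[16] V. Maz'ya and G. Schmidt. *Approximate Approximations*. American Mathematical Society, 2007.

[17] T. Hangelbroek and A. Ron. Nonlinear approximation using Gaussian kernels. *Journal of Functional Analysis*, 2010.

[18] W. Kruijer, J. Rousseau and A. van der Vaart. Adaptive Bayesian density estimation with location-scale mixtures. *Electronic Journal of Statistics*, 2010.

[19] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 1998.

[20] E. Hille, G. Szegő and J. Tamarkin. On some generalizations of a theorem of A. Markoff. *Duke Mathematical Journal*, 1937.

## A Proofs

### A.1 Proofs for general component families

**Proof of Proposition 1.** Let $\mu$ be a probability measure with full support on $\{1,2,\dots\}$, and let $\mathcal H$ consist of the normalized indicators of points. Let the target give the point $i$ mass $i^{-1/2}-(i+1)^{-1/2}$. Finitely supported densities are dense, so $\hat p=p$. The masses decrease, so any $N$ points miss mass at least $(N+1)^{-1/2}$. Cauchy–Schwarz gives $J(q)\ge(N+1)^{-1/2}$. ∎

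**Proof of Proposition 2.** Put $A=\langle f,g\rangle$ and $a_n=\langle f,\bar g_n\rangle$. The sequence $a_n$ is nondecreasing, and $a_1=\max_h\langle f,h\rangle\ge A/V$. Since $V\ge1$, we may assume $a_N<A$, which forces $V>1$.

Fix $1\le n<N$. Let $\gamma$ be the maximum in (1), and put $t=\langle g,\bar g_n\rangle\in[0,1]$. Concavity of $x\mapsto\sqrt{1-x^2}$ gives

$$
0<A-a_nt\le\gamma\sum_i\lambda_i\sqrt{1-\langle h_i,\bar g_n\rangle^2}\le\gamma\sqrt{V^2-t^2}.
$$

The function $(A-a_nt)/\sqrt{V^2-t^2}$ is nonincreasing on $[0,1]$, because $a_nV^2\ge A$. Hence $\gamma^2\ge(A-a_n)^2/(V^2-1)$.

The projection of $f$ onto $\operatorname{span}\{\bar g_n,g_{n+1}\}$ has squared norm $a_n^2+\gamma^2$. Both of its coefficients are nonnegative, since $\gamma>0$ and $a_n\ge a_1\ge\langle f,g_{n+1}\rangle$. Therefore $a_{n+1}^2\ge a_n^2+\gamma^2$. For $e_n=1-a_n^2/A^2$ we obtain

$$
e_{n+1}\le e_n-\frac{e_n^2}{4(V^2-1)},\qquad\text{so}\qquad \frac1{e_N}\ge\frac{V^2}{V^2-1}+\frac{N-1}{4(V^2-1)}.
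$$

This is the first claim. Nonnegativity of the $h_i$ gives $V^2\le k\sum_i\lambda_i^2\le k\|g\|^2=k$, which yields the bound on $J$.

Finally, let $\hat f=\sqrt{\hat p}$. The first claim implies $a_N\to\langle f,\hat f\rangle$. The optimality condition for projection onto a cone gives $a_N\le\langle f,\hat f\rangle\langle\hat f,\bar g_N\rangle$. Hence $\langle\hat f,\bar g_N\rangle\to1$. ∎

**Proof of Proposition 3.** We use a version of the partition systems of [19]. Let $\mu$ be the uniform product measure on $\{1,\dots,k\}^I$, where $I$ is uncountable, and let $p=1$. Put $h_{i,l}=\sqrt k\,\mathbf 1\{x_i=l\}$, and run the algorithm on the family $\{h_{i,1}:i\in I\}$.

Each queried function $\phi$ depends on countably many coordinates, so some coordinate $i_0$ appears in none of them. Add $h_{i_0,2},\dots,h_{i_0,k}$ to the family. They have the same inner products with every queried $\phi$ as $h_{i_0,1}$. All the answers thus remain valid, while now $J_k^\star=0$.

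The output $\sqrt q$ is a combination of at most $N$ independent variables $Y_i=\sqrt k\,h_{i,1}$, each with mean $1$ and variance $k-1$. For all coefficients $c_i$, Cauchy–Schwarz gives

$$
\Big\|1-\sum_ic_iY_i\Big\|^2=\Big(1-\sum_ic_i\Big)^2+(k-1)\sum_ic_i^2\ge\frac{k-1}{N+k-1}.\qquad∎
$$

### A.2 Tools for the convergence of Algorithm 1

Throughout, $L$ is sufficiently large, and $C,c>0$ depend only on $d$ unless stated otherwise. The seed set satisfies $0\in S\subset B(0,2e^L)$, and we write $\ell=\ell_S$. This function is 1-Lipschitz. Note that $L^{-4}/e\le\kappa_j\le L^{-4}$.

A quantity is *moderate* if it is at most $e^{CL}$, and *negligible* if it is at most $Ce^{-cL^2}$. We write $\eta$ for a negligible quantity that may change from line to line. A moderate multiple of a negligible quantity is negligible.

We write $u\approx u'$ if $\|u-u'\|\le\eta$, and $u\mathrel{\tilde\in}\mathcal K$ if $\operatorname{dist}(u,\mathcal K)\le\eta$. A *mixture* is an integral against a nonnegative measure, whose mass is its *total weight*. Distance to a convex cone is sublinear, so the relation $\tilde\in$ passes to mixtures of moderate total weight.

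We use four elementary facts.

**(F1)** If $e^{-4L}\le s\le e^{2L}$, then $\varphi_{m,s}$ has moderate $L^2$ and supremum norms. Its restriction to the complement of $B(m,cLs)$ has negligible $L^1$ and $L^2$ norms.

**(F2)** Let $u$ belong to $\mathcal K(S,j)$, or be a nonnegative combination of admissible Gaussians. If $\|u\|\le1$, its total weight is moderate. Indeed, each of its Gaussians has at least half its mass in $B=B(0,e^{2L})$. The total weight is thus at most $2\int_Bu\le2\operatorname{vol}(B)^{1/2}$.

**(F3)** If $\psi=\mathbf 1_A*\varphi_{0,t}$, then both $\psi$ and $1-\psi$ are mixtures of Gaussians of width $t$. A product of Gaussian mixtures with widths $t_1,\dots,t_n$ is a Gaussian mixture with width $(\sum_it_i^{-2})^{-1/2}$. Its total weight equals its integral.

**(F4)** Let $Y_\theta$ be Brownian motion started at $m$, and put $\sigma_\theta=\sqrt{s^2-\theta}$. For each $x$, the process $\varphi_{Y_\theta,\sigma_\theta}(x)$ is a martingale. By optional stopping, $\varphi_{m,s}=\mathbb E\,\varphi_{Y_\Theta,\sigma_\Theta}$ for every stopping time $\Theta$ such that $\sigma_\Theta$ is bounded away from zero.

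**Lemma 8.**

*(a) Let $e^{-4L}\le s\le e^L$. There is $s'\in[e^{-2/L^3}s,s]$, depending only on $s$ and $L$, such that $\varphi_{m,s}$ is within negligible distance of a nonnegative combination of the $\varphi_{y,s'}$ with $(y,s')\in\Lambda$ and $|y-m|\le Ls$.*

*(b) If $(m,s)\in\mathcal R(S,e^{4/L^3}\kappa_j)$, then $\varphi_{m,s}\mathrel{\tilde\in}\mathcal K(S,j)$.*

**Proof.** Choose a lattice width $s'\in[e^{-2/L^3}s,e^{-1/L^3}s]$. Put $\zeta^2=s^2-s'^2\ge s^2L^{-3}$ and $b=s'L^{-3}$. Completing the square gives, for a suitable point $y_x$,

$$
\varphi_{m,\zeta}(y)\,\varphi_{y,s'}(x)=\varphi_{m,s}(x)\,\varphi_{y_x,\zeta s'/s}(y).
$$

Multiply by $b^d$ and sum over $y\in b\mathbb Z^d$. Since $\zeta s'/s\ge L^{3/2}b$, Poisson summation shows that the right side sums to $\varphi_{m,s}(x)(1+O(e^{-L^3}))$, uniformly in $x$. The weights $b^d\varphi_{m,\zeta}(y)$ with $|y-m|>Ls$ have negligible sum, because $b\le\zeta\le s$. This proves (a).

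Under the hypothesis of (b), every retained $y$ satisfies

$$
\kappa_j\ell(y)\le\kappa_j\ell(m)+\kappa_jLs\le(e^{-4/L^3}+L^{-3})s\le s'\le e^L.
$$

So each retained Gaussian is a generator of $\mathcal K(S,j)$. ∎

Define $E(S,j)=\operatorname{dist}(f,\mathcal K(S,j))^2$, where $\|f\|=1$.

**Lemma 9.** *Let $v$ be the projection of $f$ onto $\mathcal K(S,j)$, let $(m,s)\in\mathcal P(S)$, and put $c_0=2^{-d-1}$. Then*

$$
E(S\cup\{m\},j)\le E(S,j)-c_0\langle f-v,h_{m,s}\rangle^2+\eta .
$$

**Proof.** Write $h=h_{m,s}$, $\gamma=\langle f-v,h\rangle$, $t=s/\sqrt2$ and $\mathcal K'=\mathcal K(S\cup\{m\},j)$. Lemma 8(b) gives

$$
\varphi_{y,\sigma}\mathrel{\tilde\in}\mathcal K'\qquad\text{whenever } t\le\sigma\le e^L\text{ and }|y-m|\le L^2\sigma,\tag{2}
$$

because in that case $\ell_{S\cup\{m\}}(y)\le2L^2\sigma$.

It suffices to show that $v+c_0\gamma h\mathrel{\tilde\in}\mathcal K'$, since this function has squared error $E(S,j)-(2c_0-c_0^2)\gamma^2$. For $\gamma\ge0$ this follows from (2). For $\gamma<0$ we have $\langle v,h\rangle\ge|\gamma|$, because $f\ge0$. By convexity it then suffices to show that $v-c_0\langle v,h\rangle h\mathrel{\tilde\in}\mathcal K'$. By (F2) this reduces to

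$$
\varphi-c_0\langle\varphi,h\rangle h\mathrel{\tilde\in}\mathcal K'\qquad\text{for each generator }\varphi=\varphi_{m',s'}\text{ of }\mathcal K(S,j).\tag{3}
$$

If $|m'-m|>L\max(s,s')$, then $\langle\varphi,h\rangle$ is negligible and (3) holds. Otherwise

$$
L^7s\le\ell(m)\le eL^4s'+L\max(s,s'),
$$

so $s'\ge L^3s/3$ and $|m'-m|\le Ls'$.

We now express both terms of (3) at width $t$. With $A=\varphi_{m',\sqrt{s'^2+s^2}}(m)$,

$$
\begin{aligned}
\varphi&=\int\nu(y)\varphi_{y,t}\,dy,&\nu&=\varphi_{m',\sqrt{s'^2-t^2}},\\
\langle\varphi,h\rangle h&=\int\alpha(y)\varphi_{y,t}\,dy,&\alpha&=(4\pi s^2)^{d/2}A\,\varphi_{m,t}\le2^dA.
\end{aligned}
$$

On $B=B(m,Ls)$ we have $|\log(\nu/A)|\le CL^2s/s'\le C/L$. Hence $\nu\ge A/2\ge c_0\alpha$ on $B$. Outside $B$, the integral of $\alpha$ is negligible.

Run the process of (F4) from $(m',s')$. Stop when $\sigma=t$ or when $|Y-m|=L^2\sigma$, whichever comes first. Every resulting Gaussian satisfies the conditions of (2). Let $\nu_0\le\nu$ be the sub-probability density of the endpoint on the event that $\sigma=t$ is reached.

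Consider a path that is stopped earlier, at width $\sigma>t$, and then continued until the width is $t$. To end in $B$ it must move a distance of at least $(L^2-2L)\sigma$ in time at most $\sigma^2$. This has negligible probability, so $\int_B(\nu-\nu_0)\le\eta$. It follows that $\int(c_0\alpha-\nu_0)_+\le\eta$, and therefore

$$
\varphi-c_0\langle\varphi,h\rangle h\approx\mathbb E\big[\varphi_{Y_\Theta,\sigma_\Theta};\,\sigma_\Theta>t\big]+\int(\nu_0-c_0\alpha)_+(y)\,\varphi_{y,t}\,dy .
$$

The right side is a mixture, of total weight at most one, of Gaussians covered by (2). This proves (3). ∎

For the next two lemmas, fix $j<L^2$, an element $v\in\mathcal K(S,j)$, and a nonnegative combination $g$ of $k\le e^L$ admissible Gaussians $\varphi_{m_i,s_i}$. Assume $\|v\|,\|g\|\le1$. Call $i$ *unresolved* if $s_i<\kappa_j\ell(m_i)$, and put

$$
\Omega=\bigcup_{i\text{ unresolved}}B\big(m_i,\ell(m_i)/2\big).
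$$

For unresolved $i$ we have $L^4e^{-L}\le\ell(m_i)\le e^L+1$.

**Lemma 10.** *There is a smooth function $\chi:\mathbb R^d\to[0,1]$ such that*

1. *$1-\chi\le\eta$ outside $\Omega$;*
2. *$|\nabla\chi|\le CL/\ell$ on $B(0,2e^L)$;*
3. *$\chi g+(1-\chi)v\mathrel{\tilde\in}\mathcal K(S,j+1)$.*

**Proof.** Let $I_n$ be the set of unresolved $i$ with $2^n\le\ell(m_i)<2^{n+1}$. Only $O(L)$ of these sets are nonempty. Define

$$
A_n=\bigcup_{i\in I_n}B(m_i,2^{n-2}),\qquad \Omega_n=\bigcup_{i\in I_n}B(m_i,2^{n-1}),
$$

$$
\psi_n=\mathbf 1_{A_n}*\varphi_{0,2^n/L},\qquad \chi=\prod_n(1-\psi_n).
$$

Outside $\Omega_n\subset\Omega$, both $\psi_n$ and $|\nabla\psi_n|$ are negligible. On $\Omega_n$ we have $2^{n-1}\le\ell\le2^{n+2}$ and $|\nabla\psi_n|\le CL2^{-n}$. In particular, each point lies in at most four of the sets $\Omega_n$. This gives claims 1 and 2.

If $i\in I_n$, then $\chi$ is negligible on $B(m_i,2^{n-3})\supset B(m_i,Ls_i)$, so $\chi\varphi_{m_i,s_i}\approx0$. All other Gaussians in $g$, and all those in $v$, have parameters in $\mathcal R(S,\kappa_j)$. By (F2), claim 3 follows once we show

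$$
\chi\varphi_{m,s},\ (1-\chi)\varphi_{m,s}\mathrel{\tilde\in}\mathcal K(S,j+1)\qquad\text{for }(m,s)\in\mathcal R(S,\kappa_j).\tag{4}
$$

Apply (F4), stopping at the first time that $\sigma=\kappa_j\ell(Y)$. The stopped width lies in $[\kappa_je^{-3L},e^L]$. It therefore suffices to prove (4) when $s=\kappa_j\ell(m)$.

In that case $|\ell/\ell(m)-1|\le L^{-3}$ on $B=B(m,Ls)$. So $B$ meets $\Omega_n$ only if $\ell(m)/5\le2^n\le3\ell(m)$, which allows at most four values of $n$. All other $\psi_n$ can be set to zero at negligible cost in (4). We then use the identity

$$
1-\prod_n(1-\psi_n)=\sum_n\psi_n\prod_{n'>n}(1-\psi_{n'}).
$$

Each function in (4) becomes a sum of at most four terms. Each term is $\varphi_{m,s}$ multiplied by at most four factors $\psi_n$ or $1-\psi_n$.

By (F3), each term is a mixture of Gaussians with a common width $s'$, where

$$
s^{-2}\le s'^{-2}\le s^{-2}+CL^2\ell(m)^{-2}\le s^{-2}(1+CL^{-6}).
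$$

The term is bounded pointwise by $\varphi_{m,s}$. A Gaussian centred outside $B$ has at least half its mass outside $B$, so such centres carry negligible total weight. For a centre $m'\in B$,

$$
\frac{s'}{\ell(m')}\ge\kappa_j\,\frac{1-CL^{-6}}{1+L^{-3}}\ge e^{4/L^3}\kappa_{j+1}.
$$

Lemma 8(b) now gives (4). ∎

**Lemma 11.** *Let $w=g-v$, and let $r\in L^2$ satisfy $\|r\|\le1$. Put $\Gamma=\sup_{(m,s)\in\mathcal P(S)}|\langle r,h_{m,s}\rangle|$, with $\Gamma=0$ if there are no probes. Then*

$$
|\langle r,(1-\chi)w\rangle|\le C\big(\Gamma\sqrt k\,L^{8d+1/2}+L^{-2}\|r\|\big)\|w\|+\eta .
$$

**Proof.** We partition $\Omega$ into few cubes, approximate $(1-\chi)w$ by a step function, and smooth that step function into a combination of probes.

*The cubes.* Define the 1-Lipschitz function

$$
\ell^*(x)=\min\Big\{\ell(x),\ e^{-L}+\min_{i\le k}|x-m_i|\Big\}.
$$

Every Gaussian $\varphi_{m,s}$ in $g$ or $v$ satisfies $\ell^*(m)\le eL^4s$. Partition $\mathbb R^d$ into the maximal dyadic cubes $Q$ whose side $a$ satisfies $a\le L^{-5}\inf_Q\ell^*$. Maximality gives $L^5a\le\ell^*\le3L^5a$ on $Q$.

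Let $\mathcal D$ be the set of these cubes that meet $\Omega$. They lie in $B(0,2e^L)$. If $i$ is unresolved and $x\in B(m_i,\ell(m_i)/2)$, then $\ell(x)\ge\ell(m_i)/2\ge\max\{e^{-L},|x-m_i|\}$. Therefore

$$
\ell^*(x)\ge\max\Big\{e^{-L},\min_i|x-m_i|\Big\}\qquad(x\in\Omega).
$$

So the cubes in $\mathcal D$ have sides $a\ge e^{-L}L^{-5}/3$, and only $O(L)$ different sides occur. A cube of side $a$ in $\mathcal D$ is within distance $3L^5a$ of some $m_i$. Hence there are at most $CkL^{5d}$ cubes of each side.

*The step function.* Fix $Q\in\mathcal D$ with centre $x_Q$ and side $a$. On the complex polydisc of radius $2a$ about $x_Q$, use

$$
|\varphi_{m,s}(x+\mathrm iy)|=\|\varphi_{m,s}\|_\infty\exp\frac{|y|^2-|x-m|^2}{2s^2}.
$$

Consider a Gaussian in $g$ or $v$. If $s\ge a$, the exponent is at most $2d$. If $s<a$, then $|x_Q-m|\ge\ell^*(x_Q)-\ell^*(m)\ge L^5a/2$, so the exponent is negative. By (F2), $|w|$ is moderate on the polydisc. Cauchy's estimates show that $w$ differs negligibly on $Q$ from its Taylor polynomial $P$ of degree $L^2$.

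The $L^2$ Markov inequality [20] states that $\|P'\|\le Cn^2a^{-1}\|P\|$ for polynomials of degree $n$ on an interval of length $a$. Apply it in each coordinate. Since $|\nabla\chi|\le C/a$ on $Q$ by Lemma 10,

$$
\|\nabla((1-\chi)P)\|_{L^2(Q)}\le CL^4a^{-1}\|P\|_{L^2(Q)}.
$$

Split $Q$ into subcubes of side $aL^{-6}$, and on each subcube let $b$ equal the average of $(1-\chi)P$. Set $b=0$ outside the cubes of $\mathcal D$. These cubes have moderate total volume, and $1-\chi\le\eta$ outside them. Poincaré's inequality on the subcubes gives

$$
\|(1-\chi)w-b\|\le CL^{-2}\|w\|+\eta,\qquad \|b\|\le\|w\|+\eta.\tag{5}
$$

*The probes.* Let $b_a$ be the restriction of $b$ to the cubes of side $a$ in $\mathcal D$. The supports are disjoint, so $\sum_a\|b_a\|\le C\sqrt L\,\|b\|$.

A step function $b_a$ on a grid of mesh $aL^{-6}$ satisfies $\|b_a-b_a(\cdot-y)\|\le C(|y|L^6/a)^{1/2}\|b_a\|$, as one sees by translating one coordinate at a time. With $t_a=aL^{-11}$, it follows that

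$$
\|b_a-b_a*\varphi_{0,t_a}\|\le CL^{-5/2}\|b_a\|.\tag{6}
$$

For $y$ in the support of $b_a$ we have $e^{-2L}\le t_a\le L^{-16}\ell(y)$, so $(y,t_a)$ is a probe. Hence

$$
\begin{aligned}
|\langle r,b_a*\varphi_{0,t_a}\rangle|&\le\Gamma\,\|\varphi_{0,t_a}\|\,\|b_a\|_1\\
&\le C\Gamma\,t_a^{-d/2}(kL^{5d}a^d)^{1/2}\|b_a\|=C\Gamma\sqrt k\,L^{8d}\|b_a\|.
\end{aligned}\tag{7}
$$

Sum (6) and (7) over $a$ and combine them with (5). The error terms remain negligible because $\Gamma\le1$ and $k\le e^L$. ∎

**Proof of Theorem 4.** The generators of $\mathcal K(S,j)$ have $O(L^4)$ different widths. At width $s$, their means lie on a lattice of mesh $sL^{-3}$ and within distance $eL^4s$ of a seed. Each seed thus accounts for $O(L^{7d+4})$ generators. There are at most $TL^2+1$ seeds, which gives the bound on the number of components.

The error $E(S,j)$ never increases during the run. It starts at a value of at most $1$ and ends at $J(q)$. Suppose the conclusion fails. Then every state of the run satisfies

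$$
E(S,j)>e^{-L},\qquad J^\star_{k,L}\le(1-2/L)\,E(S,j).\tag{8}
$$

We show that each pass of the outer loop, together with the increase of $j$ that follows it, multiplies the error by at most $1-1/L$. After $L^2$ passes the error is then at most $e^{-L}$, contradicting (8).

Fix a pass. If $E(S,j+1)\le(1-1/L)E(S,j)$ at some step of it, the claim follows because the cones only grow. So assume the opposite inequality at every step.

Choose a nonnegative combination $g$ of $k$ admissible Gaussians with $\|f-g\|^2=J^\star_{k,L}$. It exists by compactness, and optimal scaling gives $\|g\|\le1$. At a given step, write $E=E(S,j)$, $r=f-v$ and $w=g-v$. By (8), $\|w\|\le2\sqrt E$ and

$$
2\langle r,w\rangle=E-J^\star_{k,L}+\|w\|^2\ge2E/L+\|w\|^2 .
$$

By Lemma 10, $v+\chi w\mathrel{\tilde\in}\mathcal K(S,j+1)$. Hence $\|r-\chi w\|^2\ge(1-1/L)E-\eta$, which gives

$$
2\langle r,\chi w\rangle\le E/L+\|w\|^2+\eta .
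$$

Subtracting the two inequalities yields $\langle r,(1-\chi)w\rangle\ge E/(2L)-\eta$. Lemma 11 then gives

$$
\frac E{2L}\le C\Gamma\sqrt{kE}\,L^{8d+1/2}+CL^{-2}E+\eta .
$$

Since $E>e^{-L}$, the last two terms can be absorbed for large $L$. Thus $\Gamma^2\ge cE/(kL^{16d+3})$.

The selected probe has absolute correlation at least $(1-\delta)\Gamma$ with $r$. By Lemma 9, the step multiplies $E$ by at most $1-c'/(kL^{16d+3})$, where $c'>0$ depends only on $d$ and $\delta$. Here the negligible term is absorbed because $E/k\ge e^{-2L}$. The $T\ge kL^{16d+3}$ steps of the pass therefore multiply the error by at most $e^{-c'}$, which is at most $1-1/L$ for large $L$. ∎

### A.3 Proofs of the rates for individual targets

**Proof of Proposition 5.** By mollification and Riemann sums, nonnegative Gaussian combinations are dense among the nonnegative functions in $L^2$. Each fixed combination is admissible for large $L$. Theorem 4 therefore gives $J(q_N)\to0$.

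In the rest of this proof, constants may depend on $p$ and $\beta$. We claim that $\langle f,h\rangle\le Ce^{-cL}$ for every inadmissible $h=h_{m,s}$.

- If $s<e^{-L}$, apply Hölder's inequality. We have $f\in L^{2+2a}$, and the dual norm of $h$ is a constant multiple of a positive power of $s$.
- Otherwise, either $s\ge e^{L/2}$, or $s<e^{L/2}$ and $|m|>e^L$. In both cases $\|h\mathbf 1_B\|\le Ce^{-cL}$ for $B=B(0,e^{L/4})$. The moment assumption gives $\|f\mathbf 1_{B^c}\|\le Ce^{-cL}$.

Now let $g=\sum_{i\le k}\lambda_ih_i$ be the projection of $f$ onto the cone of any $k$ components. If $\lambda_i>0$, then $\lambda_i\le\langle g,h_i\rangle=\langle f,h_i\rangle$. Deleting the inadmissible components therefore shows that

$$
\sqrt{J^\star_{k,L}}\le\sqrt{J^\star_k}+Cke^{-cL}.
$$

Apply Theorem 4 with a power of two $L\in[C'\log N,2C'\log N]$, where $C'$ is sufficiently large, and with $k=\lfloor N/L^{23d+10}\rfloor$. ∎

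The remaining two propositions use the following approximation lemma.

**Lemma 12.** *Let $D=\bigcup_{i\le K}B(x_i,\rho_i)$, where $|x_i|\le e^{L/2}$ and $e^{-L/2}\le\rho_i\le e^{L/2}$. Let $g\ge0$. Suppose that for each $i$, $g$ extends holomorphically to the complex ball of radius $8\rho_i$ about $x_i$, with $\operatorname{Re}g\ge0$ and $|g|\le e^{dL}$ there.*

*Then there is $\omega:\mathbb R^d\to[0,1]$, equal to $1$ on $D$ and to $0$ outside $B(0,e^L)$, such that $\omega g$ is within negligible distance of a nonnegative combination of at most $CKL^{4d}$ admissible Gaussians.*

**Proof.** The extensions agree on overlaps by the identity theorem. Let $D_n$ be the union of the balls with $2^n\le\rho_i<2^{n+1}$. Only $O(L)$ of these sets are nonempty. Write $D_n^{(l)}=D_n+B(0,l2^n)$, and put

$$
t_n=2^n/L,\qquad \psi_n=\mathbf 1_{D_n^{(1)}}*\varphi_{0,t_n},\qquad \omega_n=\psi_n\prod_{n'>n}(1-\psi_{n'}).
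$$

The sum $\sum_n\omega_n$ is at most $1$, and it is at least $1-\eta$ on $D$. Outside $D_n^{(2)}$, the function $\psi_n$ has negligible $L^1$, $L^2$ and supremum norms. Define $\omega=1$ on $D$, and $\omega=\sum_n\omega_n\mathbf 1_{D_n^{(2)}}$ elsewhere.

Let $Z,Z'$ be independent standard Gaussian vectors. For $y\in D_n^{(3)}$ define

$$
\nu_n(y)=\mathbb E\big[\operatorname{Re}g(y+\mathrm it_nZ);\ |Z|\le L\big]\ge0,
$$

and set $\nu_n=0$ elsewhere. For $x\in D_n^{(2)}$, the value $(\nu_n*\varphi_{0,t_n})(x)$ differs negligibly from

$$
\mathbb E\big[\operatorname{Re}g(x+t_n(Z'+\mathrm iZ));\ |Z|^2+|Z'|^2\le L^2\big].
$$

By the mean value property, this equals $g(x)\Pr(|Z|^2+|Z'|^2\le L^2)$, which differs negligibly from $g(x)$. Therefore $\omega g\approx\sum_n\omega_n\,(\nu_n*\varphi_{0,t_n})$.

By (F3), the $n$th term is a Gaussian mixture with a common width in $[t_n/2,t_n]$. It is bounded by $e^{dL}\psi_n$, so its total weight is moderate. Its centres outside $D_n^{(3)}$ carry negligible weight, since each such Gaussian has at least half its mass outside $D_n^{(2)}$.

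Apply Lemma 8(a) to the remaining Gaussians. The resulting means lie in $D_n^{(4)}$, on a single lattice of mesh at least $c2^nL^{-4}$. This gives at most $CL^{4d}$ Gaussians per ball, all of them admissible. ∎

**Proof of Proposition 6.** Put $\ell^\circ(x)=\min_i(s_i+|x-m_i|)$. On $B(0,e^{L/3})$ this function takes values in $O(L)$ dyadic ranges. A point with $2^n\le\ell^\circ<2^{n+1}$ is within $2^{n+1}$ of some $m_i$. Choose a maximal $L^{-3}2^n$-separated set of such points for each $n$. This covers $B(0,e^{L/3})$ by $K\le CkL^{3d+1}$ balls $B(x,L^{-3}\ell^\circ(x))$.

Consider the complex ball of radius $8L^{-3}\ell^\circ(x)$ about one of these centres, and a component $i$.

- If $|x-m_i|\le Ls_i$, the radius is at most $16L^{-2}s_i$. On this ball $\varphi_{m_i,s_i}$ has argument $O(1/L)$ and modulus at most $2\|\varphi_{m_i,s_i}\|_\infty$.
- Otherwise the radius is at most $16L^{-3}|x-m_i|$, and the modulus is at most $e^{-L^2/4}\|\varphi_{m_i,s_i}\|_\infty$.

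Hence $q^\star+e^{-L^2/8}$ has positive real part on every such ball, and its principal square root $g$ satisfies the hypotheses of Lemma 12.

The support of $\omega$ has moderate volume, and $q^\star$ has negligible mass outside $B(0,e^{L/3})$. So $\omega g\approx\sqrt{q^\star}$. With $k'=kL^{7d+2}\le e^L$, we conclude that $J^\star_{k',L}\le J(q^\star)+\eta$. Theorem 4 applies because $k'L^{23d+10}\le N$. ∎

**Proof of Proposition 7.** Constants may depend on $p$. For large $L$ we find at most $L^C$ balls, in the range allowed by Lemma 12, with two properties. They cover all but $Ce^{-cL}$ of the mass of $p$. On each eightfold complex enlargement, $\log p$ is holomorphic and differs by at most $1$ from its value at the centre.

For a Student $t$ density, $p$ is a constant multiple of a negative power of a positive quadratic function comparable to $1+|x|^2$. Balls of radius $c(1+|x|)$ therefore have the second property. It takes $O(L)$ of them to cover $B(0,e^{L/3})$, and the mass outside that ball is at most $Ce^{-cL}$.

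For polynomial $U$, the mass outside $B(0,L^{1/a})$ is at most $Ce^{-L}$. On the complex ball of radius $2L^{1/a}$ we have $|\nabla U|\le L^{C_1}$ for some $C_1$. Polynomially many balls of radius $L^{-C_1-1}$ thus suffice.

In both cases $\operatorname{Re}\sqrt p>0$ on the complex balls. Since $p$ integrates to one, its value at the centre of a ball $B$ is at most $e/\operatorname{vol}(B)$. So $|\sqrt p|\le e^{dL}$ on the complex balls as well.

Lemma 12 with $g=f$ now gives $J^\star_{k,L}\le Ce^{-cL}$ for $k=L^{C_2}$, where $C_2$ is a fixed integer. Let $L$ be the largest power of two with $L^{C_2+23d+10}\le N$. Theorem 4 gives $J(q_N)\le Ce^{-cL}$. This is at most $\exp(-N^{c'})$ for large $N$ and any $c'<1/(C_2+23d+10)$. ∎
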